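# The Price of Computational Efficiency for Multi-task Pure Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Huang and Sun (2023) gave an efficient algorithm that finds the best arms of $M$ linear bandit tasks sharing a $k$-dimensional representation (RepBAI-LB), and asked for lower bounds. We study how close an efficient algorithm can come to the optimal sample complexity of each instance, which is of order $T^*\log(1/\delta)$ at high confidence. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm comes within a factor $k^{1/4-\varepsilon}$ of it, although an inefficient algorithm comes within a constant. This holds for explicitly listed arms, Gaussian noise and diverse tasks. Conversely, we design a polynomial-time algorithm, CertDes, that is within a factor $O(k)$ on every instance and needs no diversity or eigenvalue assumption. Thus the price of efficiency is polynomial in $k$ and does not grow with the ambient dimension or the number of tasks.

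## 1. Introduction

For a single linear bandit with finitely many arms, statistical and computational efficiency go together. The optimal sample allocation solves a convex design problem, and efficient algorithms attain the instance-wise lower bound as the error probability $\delta$ tends to zero (Fiez et al., 2019; Jedra & Proutiere, 2020).

Du et al. (2023) introduced a multi-task version, RepBAI-LB. There are $M$ tasks with parameters $\theta_m=Bw_m\in\mathbb R^d$, where $B\in\mathbb R^{d\times k}$ is unknown. The agent chooses an arm and a task at each step, and must identify the best arm of every task. Their algorithm DouExpDes pays the cost of an oracle that knows $B$, plus a term for learning $B$. The first term adapts to the instance. The second is governed by the smallest reward gap and can be arbitrarily far from optimal. It is natural to hope for an efficient algorithm that is instance-optimal, as in the single-task case.

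We show that this is impossible under a standard complexity assumption. A proof must overcome three obstacles. (i) The agent chooses its own samples, so it can avoid allocations that are hard to analyze. (ii) It may spend $k^{\Omega(1)}$ times the optimal budget on extra samples that simplify the problem. (iii) Arms and tasks are listed explicitly, so hardness cannot come from an exponentially large action set.

Our contributions are as follows.

- We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm loses a factor $k^{1/4-\varepsilon}$ on some instances (Theorem 5.1). The algorithm only has to be correct under the assumptions of Du et al. (2023), and it may have any polynomial lower-order term.
- We determine the optimal complexity of every instance within a factor $O(k)$ by an explicit convex design problem (Theorem 4.1). The algorithm CertDes attains this guarantee in polynomial time (Theorem 4.2).
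- As a by-product, we confirm the lower bound conjectured by Du et al. (2023), for algorithms that are correct on all rank-$k$ instances.

## 2. Related Work

**Representation Learning.** The closest work is Du et al. (2023), whose model we use. Mukherjee et al. (2023) extend it to bilinear bandits and give gap-based upper bounds. Jedra et al. (2024) give nearly minimax policy identification bounds for low-rank reward matrices. Russo & Proutiere (2023) derive instance-wise bounds for a different multi-task model, in which the best arms share a component. To our knowledge, for RepBAI-LB there was neither an efficient algorithm with a bounded ratio to the instance-wise optimum nor a computational lower bound.

**Instance-Optimal Pure Exploration.** The benchmark $T^*$ is, up to normalization, the characteristic time of Garivier & Kaufmann (2016). General algorithms that attain it repeatedly compute the closest alternative instance (Degenne et al., 2019). In RepBAI-LB that step is a constrained weighted low-rank approximation, and weighted low-rank approximation is NP-hard for given weights (Gillis & Glineur, 2011). This does not limit an agent that chooses the weights and may proceed in any other way. Brukhim et al. (2025) show that query-optimal bandit learning can be intractable for general function classes. Our result concerns an existing model and bounds the loss from both sides.

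## 3. Problem Formulation

**Notations.** The arm set $\mathcal X\subset\mathbb R^d$ has $n\ge2$ elements and spans $\mathbb R^d$. For $\alpha\in\mathbb R_+^{\mathcal X}$, let $|\alpha|=\sum_x\alpha(x)$ and $\|z\|_\alpha^2=\sum_x\alpha(x)(x^\top z)^2$. An *allocation* is $N=(N_1,\dots,N_M)$ with $N_m\in\mathbb R_+^{\mathcal X}$. Its cost is $|N|=\sum_m|N_m|$. For a matrix $D$ with columns $D_m$, let $\|D\|_N^2=\sum_m\|D_m\|_{N_m}^2$. For a positive semidefinite matrix $V$, let $\|v\|_V^2=v^\top Vv$. Probability simplices are denoted by $\triangle$.

**RepBAI-LB.** An instance is a matrix $\Theta=[\theta_1,\dots,\theta_M]=BW$, where $B$ has $k\le\min\{d,M\}$ orthonormal columns and $W$ has columns $w_m$. Each task has a unique best arm $x_m^*$. Sampling $(x,m)$ returns $x^\top\theta_m$ plus independent $\mathcal N(0,1)$ noise. The agent knows $\mathcal X,M,k$ and stops after $\tau$ samples. It is *$\delta$-correct* on a class if, on each instance of the class, it returns all best arms with probability at least $1-\delta$. Throughout, $\delta\le1/4$.

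Let $\Delta_{\min}$ be the smallest reward gap, and define
$$\mathcal Y_m=\Big\{\frac{x_m^*-x}{(x_m^*-x)^\top\theta_m}:x\ne x_m^*\Big\},\qquad
\rho_m^S=\min\big\{|\alpha|:\ |y^\top z|\le\|z\|_\alpha\ \ \forall y\in\mathcal Y_m,\ z\in\mathbb R^d\big\}.$$
This is the single-task hardness of Fiez et al. (2019). Restricting $z$ to the range of $B$ defines $\rho_m^B$, the hardness when $B$ is known. Let $\lambda_m^*\in\triangle_{\mathcal X}$ be its normalized minimizer. Put $U_\lambda=\sum_x\lambda(x)B^\top xx^\top B$ and $\rho^E=\min_{\lambda\in\triangle_{\mathcal X}}\|(\sum_x\lambda(x)xx^\top)^{-1}\|$.

**Definition 3.1 (Regular Instances).** An instance is *regular* if all arms and all $w_m$ have norm at most 1,
$$\sigma_{\min}\Big(\frac1M\sum_m w_mw_m^\top\Big)\ge\frac1{72k},\qquad\text{and}\qquad\omega:=\min_m\sigma_{\min}(U_{\lambda_m^*})>0 .$$

These are the assumptions of Du et al. (2023), with explicit constants. On regular instances their Theorem 4.1 gives the sample complexity
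$$\tilde O\Big(\sum_m\rho_m^B\log\frac1\delta+(\rho^E)^2dk^4\max\{\Delta_{\min}^{-2},\omega^{-2}\}\log^4\frac1\delta\Big).\tag{1}$$

**The Benchmark.** Let $\mathrm{Alt}(\Theta)$ be the set of matrices $\Theta'$ of rank at most $k$ with $y^\top\theta_m'\le0$ for some $m$ and some $y\in\mathcal Y_m$. An allocation $N$ is a *certificate* for $\Theta$ if $\|\Theta'-\Theta\|_N\ge1$ for all $\Theta'\in\mathrm{Alt}(\Theta)$. Define $T^*=T^*(\Theta)$ as the smallest cost of a certificate.

## 4. A Polynomial-Time Algorithm within a Factor $O(k)$

### 4.1 Algorithm CertDes

The main step computes a cheap certificate for a given instance. If $\Theta$ has rank less than $k$, we use the $M$ single-task designs. Suppose that its rank is $k$.

For $\mu\in\triangle_{[M]}$, let $V_\mu=\sum_m\mu_mw_mw_m^\top$. We first solve two auxiliary designs. The first is a G-optimal design $\mu^G$ over the *tasks*, for which $\kappa_m:=\|w_m\|^2_{V_{\mu^G}^{-1}}\le k$ for all $m$. The second is a joint E-optimal design over arms and tasks:
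$$\sigma:=\max_{\lambda,\mu}\sigma_{\min}(U_\lambda^{1/2}V_\mu^{1/2})=\max\Big\{s:\begin{pmatrix}U_\lambda&sI\\sI&V_\mu\end{pmatrix}\succeq0\text{ for some }\lambda,\mu\Big\}>0 .$$
Denote its maximizer by $(\lambda^E,\mu^E)$.

Next, let $P$ be the infimum of $|\nu|+\sum_m(|\alpha_m|+t_m)$ over $\nu,\alpha_m\in\mathbb R_+^{\mathcal X}$, $\beta_m\in\triangle_{\mathcal X}$ and $t_m>0$, subject to
$$(y^\top z)^2\le\|z\|_{\alpha_m}^2+\kappa_m^{-1}\|z-Bv\|_\nu^2,\tag{2}$$
$$(y^\top z)^2/t_m\le\|z\|_{\beta_m}^2+\sigma^2\|z-Bv\|_\nu^2,\tag{3}$$
for all $m$, $y\in\mathcal Y_m$, $z\in\mathbb R^d$ and $v\in\mathbb R^k$. In the variables $(\nu,\alpha_m,\beta_m,1/t_m)$, the objective is convex and the constraints are $2M(n-1)$ linear matrix inequalities of size $d+k$.

Here $\nu$ is a design shared by all tasks. Constraint (2) guards against an error in $B$. Constraint (3) guards against the product of an error in $B$ and an error in $w_m$.

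From a feasible point with objective value $p$, form
$$N_m=\begin{cases}t_m(\beta_m+\sigma^2\nu)&\text{if }\sigma^2p\le1,\\[2pt]
16\big[(\mu_m^E+\mu_m^G)(\nu+p\lambda^E)+\alpha_m+t_m(\beta_m+\lambda^E)\big]&\text{otherwise.}\end{cases}\tag{4}$$

CertDes uses this allocation in the explore-then-verify scheme of Karnin (2016). Put $b(u)=16(2nM+3u)$.

> **Algorithm 1: CertDes.** For phase $j=1,2,\dots$:
> 1. Sample every pair $\lceil2^{j+2}b(\log8^j)\rceil$ times. Let $\hat\Theta$ be the least-squares fit of rank at most $k$, computed by a projection and an SVD.
> 2. If $\hat\Theta$ has unique best arms, compute a certificate $N$ for $\hat\Theta$. If it does not, or if $|N|>2^j$, go to the next phase.
> 3. Sample each pair $(x,m)$ afresh $\lceil b(\log(8^j/\delta))N_m(x)\rceil$ times, obtaining empirical means $\tilde R_{x,m}$.
> 4. If $\sum_{x,m}N_m(x)(\tilde R_{x,m}-x^\top\hat\theta_m)^2\le1/4$, return the best arms of $\hat\Theta$.

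Solving each design problem within a constant factor only changes the constants below. Hence each phase takes time polynomial in the input size and the number of samples.

### 4.2 Theoretical Performance of CertDes

**Theorem 4.1.** Every algorithm that is $\delta$-correct on all instances satisfies $\mathbb E_\Theta[\tau]\ge2T^*\log\frac1{2.4\delta}$. If $\Theta$ has rank less than $k$, then $T^*=\sum_m\rho_m^S$. If it has rank $k$, then
$$\max\Big\{\sum_m\rho_m^B,\ \frac P{56k}\Big\}\ \le\ T^*\ \le\ \min\Big\{\sum_m\rho_m^S,\ 64P\Big\},$$
and (4) is a certificate of cost at most $64p$.

**Theorem 4.2.** Suppose that Step 2 always returns a certificate of cost at most $aT^*(\hat\Theta)$. Then CertDes is $\delta$-correct on all instances. If the mean rewards lie in $[-1,1]$, then
$$\mathbb E_\Theta[\tau]=O\Big(aT^*\Big[\log\frac1\delta+nM\big(nM+\log(aT^*)\big)\Big]\Big).$$
One can take $a=O(k)$ in polynomial time, and $a=2$ with unbounded computation.

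**Remark 1.** The inequality $T^*\ge\sum_m\rho_m^B$ is the conjecture of Du et al. (2023), which they describe as the cost of $M$ separate $k$-dimensional problems.

The ratio of (1) to $T^*\log(1/\delta)$ is unbounded even for fixed $M,d,k,\delta$. Take $k=1$, $\theta_m=e_1$ and arms $(1-\varepsilon)e_1,e_1,\dots,e_d$. Then $T^*=O(Md)$, while (1) grows as $\varepsilon^{-2}$. On the other hand, our additive term is large, so (1) can be better at moderate $\delta$.

## 5. A Lower Bound for Polynomial-Time Algorithms

The *size* $S$ of a regular instance is the sum of $M$, $\rho^E$, $1/\Delta_{\min}$, $1/\omega$ and the bit length of $\mathcal X$. We call a randomized algorithm *polynomial-time* if it makes its $t$-th decision within time $\mathrm{poly}(S,t,\log(1/\delta))$. It reads rewards to any precision that this time allows.

**Theorem 5.1.** Fix $\gamma<1/4$ and constants $C,c>0$. Suppose that a polynomial-time algorithm, given any $\delta$, is $\delta$-correct on regular instances and satisfies on each of them
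$$\mathbb E_\Theta[\tau]\le Ck^\gamma\,T^*(\Theta)\log\frac1\delta+\mathrm{poly}(S)\log^{1-c}\frac1\delta .\tag{5}$$
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2.** By Theorem 4.2, guarantee (5) is attainable with $\gamma=0$ by an inefficient algorithm, and with $\gamma=1$ by an efficient one. Both are correct on all instances. The obstruction is therefore purely computational.

The hard instances can be given $M\ge d^{a}$ and $d\ge k^{a}$ for any fixed $a$, so the regime $M\gg d\gg k$ does not help. Their parameter $\omega$ is inverse-polynomial in $k$; note that $\omega\le1/k$ on every regular instance.

**Technical Novelty.** From a 3-CNF formula we build an instance that has a cheap certificate if the formula is unsatisfiable, and no nearly as cheap certificate otherwise. There are three ingredients.

(i) We construct many overlapping gadgets. A small shared set of samples detects every harmful *rank-one* change of a gadget if the formula is unsatisfiable. A satisfying assignment gives, for each gadget, a harmful rank-one change that few samples can see.

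(ii) Rank-one changes alone pose no threat to our reduction, but general changes of $B$ would. We add helper tasks that measure many gadgets at once. One weak direction of the representation lets an alternative instance hide a rank-one change from the helpers, and nothing more. The helpers are so numerous that closing this loophole is too expensive.

(iii) A random projection of the tasks reduces the rank until the gap between the two cases is nearly $k^{1/4}$.

The components we borrow are the encoding of satisfiability by forbidden pairs (Gabow et al., 1976), polynomial designs (Nisan & Wigderson, 1994) and Hadamard weighing designs (Hotelling, 1944).

## 6. Conclusion and Future Work

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio to the instance-wise optimum that an efficient RepBAI-LB algorithm can guarantee lies between $k^{1/4-\varepsilon}$ and $O(k)$. We have not determined the exact exponent. Other open directions are to reduce the additive term of Theorem 4.2 and to treat best policy identification with random contexts.

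# Appendix

## A. Proofs for Algorithm CertDes

### A.1 From Certificates to Feasible Designs

**Lemma A.1.** If $\Theta$ has rank $k$, then $\sum_m\rho_m^B\le T^*$ and $P\le56kT^*$.

*Proof.* Let $N$ be an optimal certificate, $T_m=|N_m|$ and $\bar\nu=\sum_mN_m$. Fix $m$ and $y\in\mathcal Y_m$, and recall that $y^\top\theta_m=1$. Adding $Bf$ with $y^\top Bf=-1$ to column $m$ gives an alternative. By homogeneity,
$$|y^\top Bf|\le\|Bf\|_{N_m}\qquad\text{for all }f.\tag{6}$$
Hence $T_m\ge\rho_m^B>0$, which is the first claim.

By homogeneity, it suffices to check (2) and (3) when $y^\top z=-1$. Fix such a $z$, fix $v$, and put $e=z-Bv$. For $c>0$ and $w',b\in\mathbb R^k$ with $b^\top w'\ne0$, replace $w_m$ by $w'$ and $B$ by $B+c\,eb^\top/(b^\top w')$. The resulting matrix has rank at most $k$, and it differs from $\Theta$ by
$$D_m=B(w'-w_m)+ce,\qquad D_{m'}=c\,e\,\frac{b^\top w_{m'}}{b^\top w'}\quad(m'\ne m).\tag{7}$$

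*Constraint (2).* Write $V=V_{\mu^G}$. Since $w_m=2(w_m+v)-(w_m+2v)$, there is $c\in\{1,2\}$ such that $w'=w_m+cv$ has $\|w'\|_{V^{-1}}\ge\sqrt{\kappa_m}/3$. Take $b=V^{-1}w'$. By Cauchy–Schwarz, $|b^\top w_{m'}|/|b^\top w'|\le3\sqrt{k/\kappa_m}$ for all $m'$. Also $D_m=cz$, so (7) is an alternative. Therefore
$$1\le4\|z\|_{N_m}^2+36k\kappa_m^{-1}\|e\|_{\bar\nu}^2 .$$

*Constraint (3).* Let $\lambda=N_m/T_m$, and choose $\mu\in\triangle_{[M]}$ with $\mu_{m'}\|e\|_{\bar\nu}^2=\|e\|_{N_{m'}}^2$ for all $m'$. Since $\sigma_{\min}(U_\lambda^{1/2}V_\mu^{1/2})\le\sigma$, there are $f,b$ with $f^\top b=1$ and $\|f\|_{U_\lambda}\|b\|_{V_\mu}\le\sigma$. (If $V_\mu$ is invertible, minimize $\|f\|_{U_\lambda}/\|f\|_{V_\mu^{-1}}$ and take $b\propto V_\mu^{-1}f$. Otherwise take $b$ in its kernel.) After rescaling $f$ and $b$ inversely,
$$\|Bf\|_{N_m}\le\tfrac12,\qquad\|b\|_{V_\mu}^2\le4\sigma^2T_m .$$
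Take $c=2$ and $w'=w_m+2v\pm f$, with the sign chosen so that $|b^\top w'|\ge1$. Then $D_m=2z\pm Bf$, and (6) gives $y^\top D_m\le-3/2$. So (7) is an alternative, and
$$1\le\big(2\|z\|_{N_m}+\tfrac12\big)^2+16\sigma^2T_m\|e\|_{\bar\nu}^2\le8\|z\|_{N_m}^2+\tfrac12+16\sigma^2T_m\|e\|_{\bar\nu}^2 .$$
This rearranges to $1/(16T_m)\le\|z\|_\lambda^2+2\sigma^2\|e\|_{\bar\nu}^2$.

Thus $\nu=36k\bar\nu$, $\alpha_m=4N_m$, $\beta_m=N_m/T_m$ and $t_m=16T_m$ form a feasible point. Its objective value is $(36k+20)T^*\le56kT^*$. ∎

### A.2 From Feasible Designs to Certificates

**Lemma A.2.** The allocation (4) is a certificate of cost at most $64p$.

*Proof.* If $\sigma^2p\le1$, the cost is at most $2p$. Constraint (3) with $v=0$ gives $|y^\top z|\le\|z\|_{N_m}$ for all $z$, so $N$ is a certificate.

Suppose that $\sigma^2p>1$. Summing (4) gives $|N|\le64p$. Let $\Theta'=\Theta+D$ have rank at most $k$, with $\|D\|_{N/16}\le1/4$. We show that $|y^\top D_m|<1$ for all $m$ and $y\in\mathcal Y_m$, which proves the lemma. As in skeleton approximation (Goreinov et al., 1997), we read off the column space of $\Theta'$ from a few weighted columns.

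Put $\mu=\mu^E+\mu^G$, $V=\sum_m\mu_mw_mw_m^\top$, $\Lambda=\nu+p\lambda^E$ and $\|w\|_*=\|w\|_{V^{-1}}$. Define $F=\sum_m\mu_mD_mw_m^\top V^{-1}$. The columns of $B+F=\sum_m\mu_m\theta_m'w_m^\top V^{-1}$ lie in the range of $\Theta'$. By Cauchy–Schwarz,
$$\|Fw\|_\Lambda\le\Big(\sum_m\mu_m\|D_m\|_\Lambda^2\Big)^{1/2}\|w\|_*\le\tfrac14\|w\|_* .$$
In particular $\|Fw\|_{\lambda^E}\le\frac\sigma4\|w\|_*$. Since $U_{\lambda^E}\succeq\sigma^2V_{\mu^E}^{-1}\succeq\sigma^2V^{-1}$, we also have $\|Bw\|_{\lambda^E}\ge\sigma\|w\|_*$. So $B+F$ has rank $k$ and spans the range of $\Theta'$.

Fix $m$ and write $\theta_m'=(B+F)w'$ and $v=w'-w_m$, so that $D_m=Bv+Fw'$. Then
$$\sigma\|v\|_*\le\|D_m\|_{\lambda^E}+\|Fw'\|_{\lambda^E}\le\frac1{4\sqrt{t_m}}+\frac\sigma4\|w'\|_* .$$
Let $h=\max\{\sqrt{\kappa_m},\,1/(\sigma\sqrt{t_m})\}$. We obtain $\|w'\|_*\le h+h/4+\|w'\|_*/4$. Hence $\|w'\|_*\le2h$ and $\|D_m-Bv\|_\nu\le h/2$.

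Apply (2) with $z=D_m$ if $h=\sqrt{\kappa_m}$, and (3) otherwise. Both cases give $(y^\top D_m)^2\le\frac1{16}+\frac14<1$. ∎

### A.3 Proof of Theorem 4.1

Instances whose unique best arms differ from those of $\Theta$ are dense in $\mathrm{Alt}(\Theta)$. Indeed, write $\Theta'=B'W'$ with unconstrained factors. Each reward difference $(x-x')^\top B'w_m'$ is a nonzero bilinear form, so it takes both signs near any zero and vanishes on a nowhere dense set.

By Lemma C.1 and continuity, the expected sample counts divided by $2\log\frac1{2.4\delta}$ form a certificate. This proves the bound on $\mathbb E_\Theta[\tau]$.

The single-task designs always form a certificate, so $T^*\le\sum_m\rho_m^S$. If the rank is less than $k$, any one column can be changed arbitrarily, so equality holds. Lemmas A.1 and A.2 give the remaining claims. ∎

### A.4 Proof of Theorem 4.2

Condition on the history before Step 3 of phase $j$. By Lemma C.2, with probability at least $1-\delta8^{-j}$,
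$$\sum_{x,m}N_m(x)(\tilde R_{x,m}-x^\top\theta_m)^2\le\tfrac1{16}.\tag{8}$$
If the best arms of $\hat\Theta$ are wrong, then $\Theta\in\mathrm{Alt}(\hat\Theta)$ and $\|\Theta-\hat\Theta\|_N\ge1$. Under (8), Step 4 then rejects. A union bound over phases gives error probability at most $\delta$.

By Lemma C.2 again, with probability at least $1-8^{-j}$ the empirical means of Step 1 are within $2^{-j/2}/8$ of the true means in Frobenius norm. The fitted means are then within $2^{-j/2}/4$. Hence $\|\hat\Theta-\Theta\|_{N'}\le1/4$ for every $N'$ of cost at most $2^j$.

Suppose that this event and (8) hold, and that $2^j\ge2aT^*$. Let $N^*$ be an optimal certificate for $\Theta$. Then $\hat\Theta\notin\mathrm{Alt}(\Theta)$, so $\hat\Theta$ has the same unique best arms as $\Theta$. Moreover $2N^*$ is a certificate for $\hat\Theta$, because $\frac34\sqrt2>1$. Thus $|N|\le2aT^*\le2^j$, and Step 4 accepts.

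So each phase with $2^j\ge2aT^*$ fails to stop with probability at most $2\cdot8^{-j}$. Phase $j$ uses $O(2^j[\log(1/\delta)+nM(nM+j)])$ samples. Bounded rewards and $0\in\mathrm{Alt}(\Theta)$ imply $T^*\ge1$. Summing over $j$ gives the stated bound.

Theorem 4.1 gives $a=O(k)$. Being a certificate is a first-order property over the reals, so a certificate with $a=2$ is computable. ∎

## B. Proofs for the Lower Bound

Let $\varphi$ be a 3-CNF formula with literal occurrences $1,\dots,L$. We view each clause as a set of three occurrences. Two occurrences *conflict* if one is the negation of the other. Let $r\ge L$ be a sufficiently large power of 4, and put
$$g=r^2,\qquad q=r^4,\qquad Q=r^{14}.$$
Any larger fixed power of $r$ also works for $Q$. The notation $x=y\pm\epsilon$ means $|x-y|\le\epsilon$.

### B.1 Gadgets

Identify $[L]$ with a subset of $\mathbb F_q$. A *gadget* is a pair $i=(i_1,i_2)\in\mathbb F_q^2$. A *cell* is a pair in $[L]\times\mathbb F_q$, and its first entry is its *type*. Gadget $i$ passes through the cells $(t,i_1+ti_2)$ for $t\in[L]$. Each cell lies on $q$ gadgets, which have distinct values of $i_2$. Two cells of different types share exactly one gadget. Fix a bijection $i_2\mapsto f_{i_2}$ from $\mathbb F_q$ to the polynomials of degree at most 3 over $\mathbb F_r$.

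Let $\mathbb R^p$ have one coordinate for each gadget and $r^2$ coordinates, indexed by $\mathbb F_r^2$, for each cell. We define four kinds of vectors.

- $\phi_{i,0}$ is the standard basis vector of gadget $i$.
- $\phi_{i,t}$, for $t\in[L]$, is $r^{-1/2}$ times the indicator of the graph of $f_{i_2}$ inside the cell $(t,i_1+ti_2)$.
- A *cell vector* is $\sqrt r$ times a standard basis vector of a cell.
- For $F\subseteq[L]$, the *check* $\chi_{i,F}$ is $r\big(\sum_{t\in F}\phi_{i,t}-\phi_{i,0}\big)$.

The vectors $\phi_{i,0},\dots,\phi_{i,L}$ are orthonormal. For $t\ge1$, the vector $\phi_{i,t}$ is the average of $r$ cell vectors, and $0\le\phi_{i,t}^\top\phi_{i',t}\le3/r$ for $i'\ne i$.

Both $\mathcal U$ and $\mathcal V$ contain all $\phi_{i,t}$ with $0\le t\le L$ and all cell vectors. In addition, $\mathcal U$ contains the checks of conflicting pairs, and $\mathcal V$ contains the checks of clauses. All these vectors have norm at most $2r$. Also $|\mathcal U|=O(L^2q^2)$ and $|\mathcal V|=O(Lq^2)$.

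**Lemma B.1.** Suppose that $\varphi$ is satisfiable. Then there are vectors $a_i,b_i$, each the sum of $\phi_{i,0}$ and some of $\phi_{i,1},\dots,\phi_{i,L}$, such that for all $u\in\mathcal U$ and $v\in\mathcal V$:

1. $|u^\top a_i|\le3$ and $|v^\top b_i|\le3$ for all $i$;
2. $\sum_i(u^\top a_i)^2\le9q$ and $\sum_i(v^\top b_i)^2\le9q$;
3. $\sum_i(u^\top a_i)^2(v^\top b_i)^2\le81$.

*Proof.* Fix a satisfying assignment, and select one true occurrence in each clause. Put
$$a_i=\phi_{i,0}+\sum_{t\text{ false}}\phi_{i,t},\qquad b_i=\phi_{i,0}+\sum_{t\text{ selected}}\phi_{i,t}.$$
A conflicting pair $F$ contains exactly one false occurrence $t$. Hence $\chi_{i,F}^\top a_i=0$, while $\chi_{i',F}^\top a_i=r\phi_{i',t}^\top\phi_{i,t}\le3$ for $i'\ne i$. The other elements of $\mathcal U$ have inner product in $[0,1]$ with $a_i$.

In every case, the set $\{i:u^\top a_i\ne0\}$ either has at most one element or consists of gadgets through a single cell of false type. A clause contains exactly one selected occurrence, so the same holds for $v$ and $b_i$ with a cell of selected type. This gives items 1 and 2. A false type is never selected, so the two sets share at most one gadget, which gives item 3. ∎

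**Lemma B.2.** Suppose that $\varphi$ is unsatisfiable, and let $\epsilon>0$. Let $X=(X_{tt'})_{0\le t,t'\le L}$ be entrywise within $\epsilon$ of a matrix $Y$ of rank at most one. Suppose that, for all $t\in[L]$, all conflicting pairs $F$ and all clauses $F'$,
$$|X_{tt}|\le\epsilon,\qquad\Big|\sum_{t\in F}X_{t0}-X_{00}\Big|\le\epsilon,\qquad\Big|\sum_{t\in F'}X_{0t}-X_{00}\Big|\le\epsilon .$$
Then $|X_{00}|\le49\epsilon$.

*Proof.* The matrix $Y$ satisfies the three conditions with $2\epsilon$, $4\epsilon$ and $5\epsilon$. We may assume $|Y_{00}|\ge10\epsilon$. Then each clause has an occurrence $t$ with $|Y_{0t}|\ge|Y_{00}|/6$.

Two of these occurrences conflict, since otherwise making them all true would satisfy $\varphi$. One of the two has $|Y_{t0}|\ge|Y_{00}|/4$. For this $t$,
$$2\epsilon\ge|Y_{tt}|=|Y_{t0}Y_{0t}/Y_{00}|\ge|Y_{00}|/24 .$$
Hence $|Y_{00}|\le48\epsilon$. ∎

### B.2 The Bandit Instance

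We first build an instance without norm constraints, and rescale it in Section B.5.

**Blocks.** Identify $[g]$ with a subset of $\mathbb F_Q$. A *point* is an element $\ell\in[g]\times\mathbb F_Q$. A *line* $\pi$ consists of the $g$ points $\pi(\xi)=(\xi,\pi_1+\xi\pi_2)$, $\xi\in[g]$. There are $Q^2$ lines, and two lines share at most one point.

Let $v^{(\ell)}\in\mathbb R^{gQp}$ be the vector $v\in\mathbb R^p$ placed in the block of point $\ell$. Let $u^{(\pi)}\in\mathbb R^{Q^2p}$ be $u$ placed in the block of line $\pi$.

**Profiles.** Let $H$ be a $g\times g$ Hadamard matrix with entries $\pm1$. Each task $m$ has a *profile* $v_m\in\mathbb R^{gQp}$ of norm at most $2r$.

- For each point $\ell$ and each $v\in\mathcal V$, a *basic task* has profile $v^{(\ell)}$. If $v=\phi_{i,0}$, we call it the *target* $(\ell,i)$.
- For each line $\pi$, index $j\in[g]$, gadget $i$ and $0\le t\le L$, the *helper* $(\pi,j,i,t)$ has profile $\sum_\xi H_{j\xi}\,\phi_{i,t}^{(\pi(\xi))}$.
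- All remaining tasks have profile 0.

Put $\epsilon_0=r^{-4}/(L+1)$, and let $k_0$ be a power of 4 of order $\epsilon_0^{-2}\log r$. By Lemma C.3, a random matrix $J\in\{\pm k_0^{-1/2}\}^{k_0\times gQp}$ satisfies the following for all profiles $v,v'$, with probability at least $0.99$:
$$\langle Jv,Jv'\rangle=\langle v,v'\rangle\pm\epsilon_0\|v\|\|v'\|,\qquad\|Jv\|_\infty\le\epsilon_0\|v\| .\tag{9}$$
This can be checked in polynomial time. Fix such a $J$, and set $k=k_0+2=O(L^2r^8\log r)$.

**Tasks.** Let $d=k+Q^2p$ and $\theta_m=(w_m,0)$, where $w_m=(h_m,s_m,c_m)\in\mathbb R^{k_0}\times\mathbb R\times\mathbb R$ is as follows.

| Task | $h_m$ | $s_m$ | $c_m$ |
|---|---|---|---|
| target | $Jv_m$ | $1/(4r)$ | $0$ |
| other basic task, or helper | $Jv_m$ | $1$ | $0$ |
| reference tasks $m_0$ and $m_1$ | $0$ | $1$ | $0$ and $1$ |
| padding tasks, $f\in[k_0]$ | $\pm re_f$ | $1$ | $\pm1$ |

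The $4k_0$ padding tasks are repeated equally often, so that they make up at least half of all tasks. More repetitions make $M$ any desired polynomial. By (9), $\|h_m\|\le3r$ for all $m$.

**Arms.** Let $Z=nM$, $G=2Z$ and $K=4kZ^2$. The numbers $n$ and $M$ do not depend on $G$ or $K$. Let $e_s$ and $e_c$ be the basis vectors of the $s$ and $c$ coordinates. The arms are:

- $x_*=16r^2Ke_s$, the arms $Ke_f$ for $f\in[k_0]$, and the zero vector;
- the *weak arm* $r^{-6}e_c$;
- the *gadget arms* $u^{(\pi)}$ for $u\in\mathcal U$, supported on the last $Q^2p$ coordinates;
- for each line $\pi$, point $\ell\in\pi$ and gadget $i$, the *decision arm* $x_*+\phi_{i,0}^{(\pi)}-\psi_{\ell,i}$, where
$$\psi_{\ell,i}=4r(2G+1)e_s-2G\,J\phi_{i,0}^{(\ell)} .$$

The last term of $\psi_{\ell,i}$ lives on the first $k_0$ coordinates, and $\|\psi_{\ell,i}\|_1\le kG$.

**Gaps.** The reward of $x_*$ is at least $4rK$ in every task. Every other arm that is not a decision arm has reward at most $3rK$.

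A decision arm has gap $\psi_{\ell,i}^\top\theta_m$. Since $\|J\phi_{i,0}^{(\ell)}\|=1$, this gap equals 1 in the target $(\ell,i)$. It is at least $2G+1-2G\epsilon_0$ in the other targets, and at least $8rG-6rG$ in all remaining tasks.

Thus $x_*$ is the best arm of every task. The pair formed by decision arm $(\pi,\ell,i)$ and target $(\ell,i)$ has gap 1; call such pairs *critical*. All other gaps are at least $G$.

### B.3 Unsatisfiable Formulas Have Cheap Certificates

**Lemma B.3.** If $\varphi$ is unsatisfiable, then $T^*(\Theta)\le C_0L^2Q^2q^2$ for an absolute constant $C_0$.

*Proof.* Call $m_0$, $m_1$ and one copy of each task $(re_f,1,1)$ the *anchors*. Let $N$ be the sum of the following allocations.

- **(N0)** Weight $Z^{-2}$ on every pair.
- **(N1)** Weight $r^{12}$ on the weak arm in every basic task and every anchor.
- **(N2)** Weight 1 on every gadget arm in $m_0$ and in $m_1$.
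- **(N3)** Weight $1/g$ on arm $\phi_{i,t}^{(\pi)}$ in helper $(\pi,j,i,t')$, for all $\pi,j,i,t,t'$.
- **(N4)** Weight $r^{-2}$ on arm $u^{(\pi)}$ in the basic task with profile $v^{(\ell)}$, for all $\ell\in\pi$ and the following $(u,v)$: the pairs $(\chi_{i,F},\phi_{i,0})$ with $F$ conflicting, the pairs $(\phi_{i,0},\chi_{i,F})$ with $F$ a clause, and all pairs of cell vectors from the same cell.

Their costs are, in order, at most
$$1,\quad r^{12}(gQ|\mathcal V|+k),\quad2Q^2|\mathcal U|,\quad Q^2q^2(L+1)^2,\quad Q^2gr^{-2}\big(O(L^2)q^2+Lqr^4\big).$$
Since $r^{12}g\le Q$, each is $O(L^2Q^2q^2)$.

Let $\eta=1/400$. Let $\Theta'=\Theta+D$ have rank at most $k$, with $\|D\|_N\le\eta$. We show that $\Theta'\notin\mathrm{Alt}(\Theta)$, so that $\eta^{-2}N$ is a certificate. By (N0), $|x^\top D_m|\le\eta Z$ for all pairs. Hence only the critical gaps can close.

*Step 1: the first $k$ rows determine $\Theta'$.* Let $w_m'=(h_m',s_m',c_m')$ be the first $k$ coordinates of $\theta_m'$. By (N0), each coordinate of $(h_m',s_m')-(h_m,s_m)$ has absolute value at most $\eta Z/K$. Consequently
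$$\|(h_m',s_m')-(h_m,s_m)\|_1\le\frac\eta{4Z},\qquad|\psi_{\ell,i}^\top D_m|\le\eta .\tag{10}$$
By (N1), $|c_m'-c_m|\le\eta$ for basic tasks and anchors.

For any $b\in\mathbb R^k$, taking differences of anchors gives $\|b\|_\infty\le2\max|b^\top w_m|$, where the maximum is over anchors. On anchors $\|w_m'-w_m\|_1\le2\eta$, so
$$\|b\|_\infty\le4\max_{m\text{ anchor}}|b^\top w_m'| .\tag{11}$$
Thus the first $k$ rows of $\Theta'$ are independent and span the others. So there is a matrix $E=[E_h,E_s,E_c]$ with $x^\top D_m=x^\top Ew_m'$ for all gadget arms $x$ and all $m$.

By (11) and (N0), $\|E^\top x\|_\infty\le4Z$. With (10), this gives
$$x^\top D_m=x^\top E_hh_m+(x^\top E_s)s_m+(x^\top E_c)c_m'\pm\eta .$$
Apply this to $m_0$ and $m_1$, and use (N2). We get $|x^\top E_s+(x^\top E_c)c_m'|\le2\eta$ for one value $c_m'=0\pm\eta$ and one value $c_m'=1\pm\eta$. Hence $|x^\top E_c|\le8\eta$ and $|x^\top E_s|\le3\eta$. Therefore
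$$x^\top D_m=x^\top E_hJv_m\pm5\eta\qquad\text{for basic tasks,}\tag{12}$$
$$x^\top D_m=x^\top E_hJv_m+(x^\top E_c)c_m'\pm4\eta\qquad\text{for helpers.}\tag{13}$$

*Step 2: the helpers force rank one.* Fix $\pi$, $\ell=\pi(\xi)$ and $i$. Put $x_t=\phi_{i,t}^{(\pi)}$ and $X_{tt'}=x_t^\top E_hJ\phi_{i,t'}^{(\ell)}$. Let $m(j,t')$ denote the helper $(\pi,j,i,t')$. The columns of $H$ are orthogonal, so $\phi_{i,t'}^{(\ell)}=\frac1g\sum_jH_{j\xi}v_{m(j,t')}$.

By (N3) and Cauchy–Schwarz, $\big|\frac1g\sum_jH_{j\xi}\,x_t^\top D_{m(j,t')}\big|\le\eta$. Then (13) gives
$$X_{tt'}=-(x_t^\top E_c)\cdot\frac1g\sum_jH_{j\xi}\,c'_{m(j,t')}\pm5\eta .$$
The main term is a function of $t$ times a function of $t'$. So $X$ is entrywise within $5\eta$ of a matrix of rank at most one.

*Step 3: the gadget cannot move.* Each pair in (N4) has $|x^\top D_m|\le r\eta$. Use (12) and divide by $r$. This gives the two check conditions of Lemma B.2 with $\epsilon=6\eta$.

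For $t\ge1$, the entry $X_{tt}$ is an average of $r^2$ terms $x^\top E_hJv_m$ over pairs of cell vectors from one cell. By (N4) and Cauchy–Schwarz, the corresponding average of $x^\top D_m$ is at most $\eta$ in absolute value. So $|X_{tt}|\le6\eta$.

Lemma B.2 yields $|X_{00}|\le294\eta$. By (10) and (12), the critical gap $(\pi,\ell,i)$ changes by at most $300\eta<1$. ∎

### B.4 Satisfiable Formulas Have Many Hidden Alternatives

**Lemma B.4.** If $\varphi$ is satisfiable, there are $Q^2gq^2$ instances $\Theta+D^o\in\mathrm{Alt}(\Theta)$, each with all gaps at least $1/2$, such that
$$\sum_o(x^\top D^o_m)^2\le1000\qquad\text{for every pair }(x,m).$$

*Proof.* The index is $o=(\pi,\ell,i)$ with $\ell\in\pi$. Take $a_i,b_i$ from Lemma B.1, and put $\tilde b=Jb_i^{(\ell)}$. Define
$$c_m'=\begin{cases}-r^3\,\tilde b^\top h_m&\text{if }m\text{ is a helper of }\pi,\\c_m&\text{otherwise,}\end{cases}
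\qquad\theta_m'=\Big(h_m,\ s_m,\ c_m',\ 2\big(\tilde b^\top h_m+r^{-3}c_m'\big)a_i^{(\pi)}\Big).$$
The last block is a linear function of the first $k$ coordinates, so the rank is at most $k$. That block vanishes on the helpers of $\pi$.

The vector $b_i^{(\ell)}$ is a sum of at most $L+1$ unit profiles. Hence (9) gives, for every task,
$$\tilde b^\top h_m+r^{-3}c_m=\langle b_i^{(\ell)},v_m\rangle\pm2r^{-3}.\tag{14}$$
For padding tasks this uses the second bound in (9). By Lemma B.1, both sides are at most 4 in absolute value.

*Best arms.* In the target $(\ell,i)$, the decision arm $(\pi,\ell,i)$ gains $2\pm4r^{-3}$ and overtakes $x_*$. Every other critical gap changes by at most $4r^{-3}$. The reward of $x_*$ is unchanged, and no reward changes by more than 24. So the new matrix is an alternative, and its gaps are at least $1/2$.

*Gadget and decision arms.* Such an arm acts on $D^o$ as some $u^{(\pi)}$ with $u\in\mathcal U$. Only indices $o$ with this line $\pi$ contribute, and they contribute nothing if $m$ is a helper of $\pi$.

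For any other task, $v_m$ is nonzero at no more than one point of $\pi$, because two lines share at most one point. At that point it equals $\pm v$ for some $v\in\mathcal V$. (If there is no such point, take $v=0$.) By (14) and Lemma B.1,
$$\sum_o(x^\top D_m^o)^2\le8\sum_i(u^\top a_i)^2(v^\top b_i)^2+32r^{-6}g\sum_i(u^\top a_i)^2\le648+288 .$$

*The weak arm.* Its reward changes only in helpers of $\pi$, and there by $-r^{-3}\tilde b^\top h_m$. For a fixed helper, only its own line contributes. By (14) and Lemma B.1, the sum is at most $2r^{-6}(9gq+4r^{-6}gq^2)\le26$.

The rewards of the remaining arms do not change. ∎

### B.5 Proof of Theorem 5.1

**Normalization.** Let $\Gamma=\frac16\,\mathrm{diag}(r^{-1}I_{k_0},\,1,\,r^{-3},\,r^{-1}I_{Q^2p})$. Replace each parameter $\theta$ by $\Gamma\theta$ and each arm $x$ by $\Gamma^{-1}x/R$. Here $R=\mathrm{poly}(r)$ is an integer large enough that all arms have norm at most 1. This divides all rewards by $R$ and multiplies $T^*$ by $R^2$.

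We check that $\Theta$ and the instances of Lemma B.4 become regular, with size $\mathrm{poly}(r)$.

- *Norms.* Before scaling, $\|h_m\|\le3r$, $|s_m|\le1$ and $|c_m'|\le4r^3$. The last block has norm at most $8\sqrt{L+1}\le r$. So the scaled parameters have norm at most 1.
- *Diversity.* The first $k$ coordinates of the padding tasks never change. After scaling, their average second moment is $\frac1{36}\mathrm{diag}(I/k_0,1,r^{-6})\succeq\frac1{36k}I$. Passing to a submatrix cannot increase the $k$-th singular value. Hence the $k$-th squared singular value of the parameter matrix is at least $M/(72k)$.
- *Gaps and $\rho^E$.* We have $\Delta_{\min}\ge1/(2R)$. Every standard basis vector has an inverse-polynomial multiple among the arms, so $\rho^E\le\mathrm{poly}(r)$.
- *The parameter $\omega$.* Lemma C.4 gives $\rho_m^B\le4k/\Delta_{\min}^2$, and all gaps are at most 2. So $((x_m^*-x)^\top Bf)^2\le16k\Delta_{\min}^{-2}\|f\|^2_{U_{\lambda_m^*}}$ for all $x$ and $f$. Since $0\in\mathcal X$,
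$$\|f\|^2/\rho^E\le\max_x(x^\top Bf)^2\le64k\Delta_{\min}^{-2}\|f\|^2_{U_{\lambda_m^*}} .$$
Thus $\omega\ge\Delta_{\min}^2/(64k\rho^E)$.

**The reduction.** Put $T_0=C_0R^2L^2Q^2q^2$ and $T_1=R^2Q^2gq^2/1000$. Then $T_1/T_0=\Omega(r^2/L^2)$, while $k=O(L^2r^8\log r)$. Since $\gamma<1/4$, we can take $r$ to be a fixed polynomial in $L$ such that $Ck^\gamma T_0\le T_1/40$.

Choose $\delta=2^{-u}$, where the integer $u\ge10$ is polynomial in $r$ and so large that the second term of (5) is at most $Ck^\gamma T_0\log(1/\delta)$. Let $\bar t=8Ck^\gamma T_0\log(1/\delta)$.

Simulate the algorithm on $\Theta$ for at most $\bar t$ samples. Let $\mathcal A$ be the event that it stops and returns $x_*$ for every task. The simulation takes polynomial time, because polynomially many bits of Gaussian variables can be generated with negligible error in total variation.

If $\varphi$ is unsatisfiable, Lemma B.3 and (5) give $\mathbb E[\tau]\le\bar t/4$. By Markov's inequality, $\Pr(\mathcal A)\ge3/4-\delta>2/3$.

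If $\varphi$ is satisfiable, then $\mathcal A$ has probability at most $\delta$ under each regular instance of Lemma B.4. Apply Lemma C.1 to the truncated run, and average over these instances:
$$\Pr(\mathcal A)\log\frac1\delta-\log2\ \le\ \frac{\bar t}{2T_1}\ \le\ \frac1{10}\log\frac1\delta .$$
Hence $\Pr(\mathcal A)\le1/5$.

Observing $\mathcal A$ therefore decides satisfiability with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## C. Technical Tools

**Lemma C.1** (Kaufmann et al., 2016, Lemma 1). Consider an almost surely finite stopping time, and let $N$ be the expected sample counts up to that time under $\Theta$. For any $\Theta'$ and any event $\mathcal A$ determined by that time,
$$\tfrac12\|\Theta'-\Theta\|_N^2\ge\mathrm{kl}\big(\Pr\nolimits_\Theta(\mathcal A),\Pr\nolimits_{\Theta'}(\mathcal A)\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. It satisfies $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ and $\mathrm{kl}(x,y)\ge x\log\frac1y-\log2$.

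**Lemma C.2** (Laurent & Massart, 2000). A chi-square variable with at most $j$ degrees of freedom exceeds $2j+3u$ with probability at most $e^{-u}$.

**Lemma C.3** (Achlioptas, 2003). Let $J$ have $k_0$ rows and independent uniform entries $\pm k_0^{-1/2}$. For a unit vector $v$ and $\epsilon\in(0,1)$,
$$\Pr\big(\big|\|Jv\|^2-1\big|>\epsilon\big)\le2e^{-k_0\epsilon^2/12}.$$
By polarization, the inner product of two unit vectors is preserved within $\epsilon$, except with twice this probability. By Hoeffding's inequality, $\Pr(\|Jv\|_\infty>\epsilon)\le2k_0e^{-k_0\epsilon^2/2}$.

**Lemma C.4** (Kiefer & Wolfowitz, 1960). If $z_1,\dots,z_j$ span $\mathbb R^k$, there is $\mu\in\triangle_{[j]}$ such that $z_l^\top\big(\sum_{l'}\mu_{l'}z_{l'}z_{l'}^\top\big)^{-1}z_l\le k$ for all $l$.
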